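# Buffer overflow and threshold optimality near capacity under distributed opportunistic scheduling in a time dependent channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $K$ identical users with Poisson traffic that share a collision channel. Their channels are independent copies of a fixed finite-state Markov channel, and a user transmits when its capacity exceeds a common threshold. Shmuel, Cohen and Gurewitz set the exceedance probability to $1/K$ and approximated the queues by assuming a constant collision probability. We ask how far these two choices can be improved when performance is measured by the decay exponent of the buffer overflow probability.

We determine this exponent asymptotically as $K\to\infty$, for every threshold whose saturation throughput exceeds the load, when the load is a fraction $1-c/K$ of the maximal throughput and $c>0$ is fixed. There is a transition at $c^*=\frac{27}{8}(2-\frac1e)\approx5.51$. For $c\le c^*$ the $1/K$ rule is asymptotically optimal among these thresholds. For $c>c^*$ a lower threshold is strictly better, by a factor that is less than 2 and tends to 2 as $c\to\infty$.

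The constant collision probability model overestimates the exponent throughout this range. Under the $1/K$ rule at total load $1/e$, the error factor tends to $\sqrt{16-8/e}\approx3.61$.

## 1 Introduction

Threshold-based access lets a large population exploit multi-user diversity without sending channel reports. The price is that the queues interact, since every user with a packet can collide with the others.

Shmuel, Cohen and Gurewitz [1] studied this scheme over a Good-Bad Markov channel. They chose the threshold so that one user exceeds it on average. They then replaced the interacting queues by independent ones that see a constant collision probability. Their simulations, which reach total load $0.999/e$, support this model for average quantities.

Buffer sizing and quality of service guarantees depend on rare events. A queue can grow long because its own traffic is atypical. It can also grow because the other users stay busy for an atypically long time. Near capacity, a very small change in the aggregate traffic is enough to keep them busy, and a constant collision probability cannot describe this. We compute the combined effect in the range of loads where the two mechanisms compete.

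Sections 2 and 3 review related work and standard tools, and Section 4 gives the model. Section 5 states the main theorem. Section 6 applies it to the approximation and to the choice of threshold. The appendices prove the main theorem.

### 1.1 Main Contributions

All results concern $K\to\infty$, relative spare capacity $c/K$ with $c$ fixed, and a channel chain that does not depend on $K$.

- We give matching lower and upper bounds on the overflow exponent of the true interacting system (Theorem 1). The limit is explicit and does not depend on the channel memory.
- We show that the constant collision probability model is too optimistic by a factor that does not tend to one with the number of users (Corollary 2).
- We find the best exponent that a common threshold can achieve. The threshold of [1] attains it asymptotically if and only if $c\le c^*$ (Theorem 2).

## 2 Related Work

### 2.1 Distributed Scheduling

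Channel-aware threshold access goes back to Qin and Berry [3]. The time dependent model used here is that of [1] and its continuation [2].

### 2.2 Queueing system

Sidi and Segall [4] found the mean delay of two symmetric ALOHA queues, and Ephremides and Zhu [5] gave an approximation for more users. Bordenave, McDonald and Proutiere [6] justified decoupling in the mean field limit and obtained the asymptotic stability region. Related limits appear in [7, 8]. These limits describe typical queue lengths. They do not determine the decay rate of the tail, for which the buffer level tends to infinity before $K$ does.

### 2.3 Overflow exponents

Overflow exponents were studied for centralized wireless scheduling in [10] and bounded for a queue-based distributed algorithm in [11]. The closest work is that of Foley and McDonald [9] on two coupled queues. They distinguished *bridge* paths, on which the second queue stays nonempty, from *jitter* paths, on which it keeps emptying. The two constructions in Appendix B are many-user versions of these paths. We know of no published determination of the exponent for a large population of interacting ALOHA queues.

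The matching bound in Appendix C uses entropy to establish local equilibrium under an atypical law. This idea comes from the theory of hydrodynamic limits [12, 13].

## 3 Preliminaries

We use three standard facts. The first two can be found in [14, Chapters 4 and 6].

**Entropy inequality.** Let $H$ denote relative entropy. Then
$$E^{\mathbb Q}F\le H(\mathbb Q|\mathbb P)+\log E^{\mathbb P}e^F,$$
with equality when $d\mathbb Q/d\mathbb P$ is proportional to $e^F$.

**Bounded differences.** Let $g$ be a function of independent variables, and let $\operatorname{osc}_i g$ be the largest change that variable $i$ alone can cause. For all real $\kappa$,
$$\log Ee^{\kappa(g-Eg)}\le\frac{\kappa^2}{8}\sum_i(\operatorname{osc}_ig)^2 .$$
In particular, $\operatorname{Var}g\le\frac14\sum_i(\operatorname{osc}_ig)^2$.

**Poisson identity.** If $A$ is Poisson with mean $\lambda$ and $G$ is bounded, then $E[AG(A)]=\lambda E[G(A+1)]$.

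## 4 Model Description

There are $K$ users with infinite buffers. In each slot, a user transmits if its queue is nonempty and its capacity exceeds the common threshold. A packet leaves if exactly one user transmits. Each queue then receives an independent Poisson number of packets with mean $\lambda$.

### 4.1 Time dependent channel

The channel states $J_1,\dots,J_K$ are independent copies of an irreducible aperiodic finite Markov chain with stationary law $\omega$. This chain does not depend on $K$. Given the states, capacities are independent across users and slots. Their distribution function depends on the state, and is continuous and strictly increasing. The Gaussian Good-Bad channel of [1] is an example.

A threshold determines an exceedance probability $p(s)\in(0,1)$ for each state $s$. Put
$$p=\sum_s\omega(s)p(s),\qquad \mu=p(1-p)^{K-1}.$$
Thus $\mu$ is the throughput of a user when all users are backlogged. If $\lambda<\mu$, each queue is dominated by a stable queue with mean service rate $\mu$, so the chain of queue lengths and channel states is positive recurrent. If $\lambda>\mu$, all queues grow forever with positive probability.

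### 4.2 Load and performance measure

The total rate $K\mu$ is unimodal in $p$. Its maximum is $s_K=(1-1/K)^{K-1}$, attained at $p=1/K$. We study the regime
$$K\lambda=s_K\Big(1-\frac{c+o(1)}K\Big),\qquad Kp=1+\frac{b+o(1)}{\sqrt K},\qquad 0<c<\infty. \tag{4.1}$$
Taylor expansion gives
$$K\mu=s_K\Big(1-\frac{b^2/2+o(1)}{K}\Big). \tag{4.2}$$
Hence, at this load, every sequence of thresholds with $\lambda\le\mu$ has a subsequence of the form (4.1) with $b^2\le2c$. The rule $p=1/K$ has $b=0$. Total load $K\lambda=1/e$ corresponds to $c=1/2$.

For the stationary length $Q_1$ of one queue, the lower and upper overflow exponents are
$$\underline\theta=\liminf_{B\to\infty}\frac{-\log P(Q_1\ge B)}{B},\qquad \overline\theta=\limsup_{B\to\infty}\frac{-\log P(Q_1\ge B)}{B}.$$

## 5 Overflow exponent under time dependent channel

Define
$$v=2-\frac1e,\qquad m(x)=c-\frac{(x-b)^2}2,\qquad T_b(x)=\frac{x+\sqrt{x^2+2m(x)^2/v}}2 .$$

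**Theorem 1.** *In the model of Section 4, assume (4.1) and $\lambda<\mu$. As $K\to\infty$, both $\sqrt K\,\underline\theta$ and $\sqrt K\,\overline\theta$ converge to*
$$t^*(c,b)=\min_{x\ge0}T_b(x).$$

We outline the proof. Suppose that a fraction $x/\sqrt K$ of the other queues is empty while queue 1 grows, and measure time in units of $eK^2$ slots. At parameter $t/\sqrt K$, the log moment generating function of the increment of queue 1 grows at rate $t^2-tx$. Holding the other queues in this condition costs $m(x)^2/2v$ per unit time. The two quantities balance at $t=T_b(x)$.

Appendix B turns this picture into a lower bound on the overflow probability. The harder part is to exclude cheaper scenarios, such as a fluctuating number of empty queues or a backlog concentrated in a few queues. Appendix C shows that, under any law cheap enough to matter, the number of empty queues is essentially determined by a slowly varying truncated backlog. This gives the matching bound.

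**Remark 1 (The minimizer).** Let $b^2<2c$, and let $L=b+\sqrt{2c}$ be the positive root of $m$. Write $b^+=\max(b,0)$. On $(0,2b^+]$ we have $m(x)\ge m(0)$, so $T_b(x)>T_b(0)$. For $x>L$ we have $T_b(x)>L=T_b(L)$, and $T_b'(L)=1$. Hence the minimum is attained in $\{0\}\cup(2b^+,L)$, and $t^*(c,b)<L$.

## 6 Performance analysis - distributed algorithm

### 6.1 One Exceedance per Slot

**Corollary 1.** *Let $c^*=27v/8$. Then $t^*(c,0)=c/\sqrt{2v}$ for $c\le c^*$, and $t^*(c,0)<c/\sqrt{2v}$ for $c>c^*$.*

*Proof.* Put $t=T_0(0)=c/\sqrt{2v}$. We have $T_0(x)\ge t$ exactly when
$$t^2-tx-\frac{m(x)^2}{2v}=x\Big(-t+\frac{cx}{2v}-\frac{x^3}{8v}\Big)\le0 .$$
On $x\ge0$ the bracket is largest at $x=\sqrt{4c/3}$, where it equals $-t+\frac c{3v}\sqrt{4c/3}$. This is nonpositive exactly when $c\le27v/8$. ∎

At $c=c^*$ there are two separate minimizers, $0$ and $\sqrt{4c^*/3}$.

### 6.2 Accuracy of a Constant Collision Probability

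The model of [1, Section 6.2] treats each queue as an $M/M/1$ queue. We use the finite-$K$ form of its fixed point equation, in which the utilization $\rho<1$ solves
$$\lambda=\rho p(1-\rho p)^{K-1}.$$
The predicted exponent is $\theta^{\rm dec}=\log(1/\rho)$.

**Corollary 2.** *Under the assumptions of Theorem 1, with $b^2<2c$, the ratio of $\theta^{\rm dec}$ to either true exponent tends to $L/t^*(c,b)>1$. For $p=1/K$ and $K\lambda=1/e$, the limit is $\sqrt{16-8/e}$.*

*Proof.* The number $\rho p$ is the smaller solution $y$ of $y(1-y)^{K-1}=\lambda$. By (4.2),
$$K\rho p=1-\frac{\sqrt{2c}+o(1)}{\sqrt K},$$
so $\sqrt K\,\theta^{\rm dec}\to L$. Remark 1 gives the strict inequality. For $b=0$ and $c=1/2$ we have $L=1$ and $t^*=1/(2\sqrt{2v})$. ∎

**Remark 2 (Channel memory).** Section 6.3 of [1] asks whether the $M/M/1$ model remains adequate for the Markov channel once the threshold is fitted to the stationary law. For the overflow exponent in the regime (4.1), the channel memory can be ignored, but the fluctuation of the collision probability cannot.

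### 6.3 The Optimal Threshold

**Theorem 2.** *Let the load satisfy (4.1), and let $\theta^{\rm opt}$ be the supremum of $\overline\theta$ over all common thresholds with $\lambda<\mu$. Then*
$$\sqrt K\,\theta^{\rm opt}\to t^{\rm opt}(c)=\max_{b^2\le2c}t^*(c,b).$$

1. *If $c\le c^*$, the maximum equals $c/\sqrt{2v}$ and is attained only at $b=0$.*
2. *If $c>c^*$, some $b>0$ is better than $b=0$, and $1<t^{\rm opt}(c)/t^*(c,0)<2$. This ratio tends to 2 as $c\to\infty$.*

*Proof.* The convergence follows from Theorem 1 applied along subsequences, since every $b$ with $b^2<2c$ can be realized and $t^*$ is continuous. Part 1 follows from Corollary 1 and
$$t^*(c,b)\le T_b(0)=\frac{c-b^2/2}{\sqrt{2v}}. \tag{6.1}$$

For part 2, write $t_0=t^*(c,0)<c/\sqrt{2v}$ and take $b>0$ small. For $x\le b$ we have $T_b(x)\ge T_b(0)>t_0$. For $x\ge b$ we have $T_b(x)\ge T_0(x-b)+b/2$. Thus $t^*(c,b)>t_0$.

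Next, let $x$ minimize $T_0$. Then $t_0\ge x$ and $t_0\ge(c-x^2/2)/\sqrt{2v}$. If $|b|\ge x$, then (6.1) gives $t^*(c,b)\le t_0$. If $|b|<x$, then
$$t^*(c,b)\le T_b(x+b)\le t_0+|b|<2t_0.$$

Finally, fix $s\in[0,1)$ and $\zeta\in(0,1)$, put $b=s\sqrt{2c}$, and let $c\to\infty$. On $[0,(1-\zeta)L]$, the function $m$ is at least a positive constant times $c$, whereas $L=O(\sqrt c)$. Since $T_b(x)\ge\max\{x,|m(x)|/\sqrt{2v}\}$, it follows that $t^*(c,b)\sim L=(1+s)\sqrt{2c}$. Comparing $s$ near 1 with $s=0$ completes the proof. ∎

**Remark 3 (Queue-dependent thresholds).** Suppose that every user applies the same map from its own queue length to a threshold, and that this map is constant beyond some length. Positive recurrence forces $\lambda\le\mu$ for the final threshold. Case 1 of Appendix B uses only states in which all queues are long, so it still gives $\limsup\sqrt K\,\overline\theta\le c/\sqrt{2v}$. For $c\le c^*$, these rules therefore cannot asymptotically improve on $p=1/K$ either.

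## 7 Conclusions

We determined the asymptotic overflow exponent of threshold-based scheduling over a Markov channel when the spare capacity is of order $1/K$. Among common thresholds, the choice in [1] is asymptotically optimal exactly up to $c^*$. Beyond that point it loses less than a factor of two. The constant collision probability model overstates the exponent for every $c$.

The results give no finite-$K$ error bound and make no claim about mean delay. They do not cover channel memory that grows with $K$.

## Appendix A. The system with one saturated user

Throughout the appendices, (4.1) holds, $K$ is large, and
$$\varepsilon=K^{-1/2},\qquad d=K-1,\qquad n=K^4 .$$
Constants $C$ and error terms are uniform in the state and in the law $\mathbb Q$ introduced below. Note that $p(s)\le p/\omega(s)\le C/K$.

### A.1 One slot

Let user 1 always have a packet. The state is $(q,J)$, where $q=(q_2,\dots,q_K)$. Sums over $j$ run from 2 to $K$. A slot has three stages: departures $q^-=q-D$, arrivals $q'=q^-+A$, and the channel transition $J\to J'$. Put
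$$Y=A_1-D_1,\qquad \Delta=\sum_j(A_j-D_j),\qquad N=1+\sum_jA_j .$$
Let $\delta=\delta(q)$ be the fraction of the $d$ queues that are empty, and let $X=\delta/\varepsilon$.

Call a user *active* if it has a packet. If user $i$ has a packet, it succeeds with probability
$$r_i(q,J)=p(J_i)\prod_{k\ne i,\ k\text{ active}}(1-p(J_k)).$$
We define $r_i$ by this formula for empty queues too. Set
$$S=\sum_{j:q_j>0}r_j,\qquad W=\sum_jr_j.$$
A bar denotes the average over $J\sim\omega^{\otimes K}$ with $q$ fixed. With $\tau=-d\log(1-p)=1+b\varepsilon+o(\varepsilon)$,
$$\bar r_1=\mu e^{\tau\delta},\qquad \bar S=d(1-\delta)\bar r_1,\qquad \bar W\le d\bar r_1. \tag{A.1}$$
Also $\bar r_j=\bar r_1$ when $q_j>0$.

Let $\phi=1-(1-\delta)e^\delta$, so that $0\le\phi-\delta^2/2\le\delta^3$. We have $d\mu\to1/e$ and $\lambda/\mu=1-(m(0)+o(1))\varepsilon^2$. Hence, uniformly in $\delta\in[0,1]$,
$$d\lambda-\bar S=e^{-1}\big(-\varepsilon^2m(X)+\phi-\delta^2/2\big)+o(\varepsilon^2+\delta^2). \tag{A.2}$$
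In particular,
$$\delta^2/10-C\varepsilon^2\le d\lambda-\bar S\le C(\delta^2+\varepsilon^2). \tag{A.3}$$

The log moment generating function of $(Y,\Delta)$, given the state, is
$$\Lambda(\theta,\eta)=\lambda(e^\theta-1)+d\lambda(e^\eta-1)+\log\big(1-r_1(1-e^{-\theta})-S(1-e^{-\eta})\big).$$
Put $\Sigma=d\lambda+S-S^2$. For $\theta=O(\varepsilon)$ and $\eta=O(\varepsilon^2)$,
$$\Lambda=\theta(\lambda-r_1)+\eta(d\lambda-S)+\tfrac12\theta^2(\lambda+r_1)+\tfrac12\eta^2\Sigma+O(\varepsilon^5). \tag{A.4}$$

### A.2 Time averages

Let $\mathbb P$ be the law of $n$ slots of this system. Let $\mathbb Q$ be any other law with the same initial distribution, and put $h=H(\mathbb Q|\mathbb P)/n$. For a quantity $\xi$ attached to each slot, $\langle\xi\rangle$ denotes its $\mathbb Q$-expectation averaged over the $n$ slots.

Write $E_*$ for conditional expectation under $\mathbb P$, given the past up to the start of the slot or up to one of its stages. The product over slots of $e^\xi/E_*e^\xi$ has $\mathbb P$-mean one. The entropy inequality therefore gives
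$$\langle\xi\rangle\le h+\langle\log E_*e^\xi\rangle. \tag{A.5}$$
Two consequences are
$$\langle\xi\rangle\le h+\langle E_*[\xi e^\xi]\rangle\qquad\text{if }\xi\ge0, \tag{A.6}$$
$$|\langle\xi\rangle|\le h/\kappa+\kappa\langle E_*[\xi^2e^{|\xi|}]\rangle\qquad\text{if }E_*\xi=0,\ 0<\kappa\le1. \tag{A.7}$$

Suppose that $h\le1$. Then $\langle N\rangle\le C$. Let $\Gamma$ count the changes between empty and nonempty among the $d$ queues during the slot. Arrivals to queues that are empty in $q^-$ are Poisson with mean at most $\lambda(d\delta+1)$. Over the whole path, the number of emptyings exceeds the number of fillings by at most $d$. So (A.5) gives
$$\langle\Gamma\rangle\le C(h+\langle\delta\rangle+\varepsilon^2). \tag{A.8}$$

### A.3 Averaging over the channel

**Lemma 1.** *Suppose that $h\le1$, and put $\mathcal E=\varepsilon\sqrt h+\varepsilon^2\langle\delta\rangle+\varepsilon^3$. Let $|\beta_j(q)|\le C$, with $\sum_j|\beta_j(q')-\beta_j(q)|\le C(\Gamma+\varepsilon N)$ in every slot. Then*
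$$\Big\langle\sum_j\beta_j(r_j-\bar r_j)\Big\rangle=O(\mathcal E),\qquad \langle r_1-\bar r_1\rangle=O(\varepsilon\mathcal E),\qquad \langle(S-\bar S)^2\rangle=O(\varepsilon^2+\mathcal E).$$

*Proof.* For functions of $J$, use the submultiplicative norm $\|g\|=\sup|g|+\sum_i\operatorname{osc}_ig$. Let $\mathcal P$ be the transition operator of $J$. The coordinates move independently and mix geometrically, so $\operatorname{osc}_i\mathcal P^kg\le C\varrho^k\operatorname{osc}_ig$ for some $\varrho<1$.

For a function $g(q,J)$, define $\chi=\sum_{k\ge0}\mathcal P^k(g-\bar g)$ with $q$ fixed. The map $g\mapsto\chi$ is linear, and it satisfies $\sup|\chi|\le C\|g\|$ and $\operatorname{osc}_i\chi\le C\operatorname{osc}_ig$. Moreover,
$$g-\bar g=[\chi(q,J)-\chi(q',J')]+[\chi(q',J')-\chi(q,J')]+[\chi(q,J')-\mathcal P\chi(q,J)].$$
The first bracket telescopes. To the third, apply (A.5) and bounded differences, and optimize over $\kappa$. If $\|g\|\le C$ and $\sum_i(\operatorname{osc}_ig)^2\le\sigma^2$ for all $q$, we get
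$$|\langle g-\bar g\rangle|\le C\big(1/n+\langle\|g(q',\cdot)-g(q,\cdot)\|\rangle+\sigma\sqrt h\big).$$

Now $\|r_i\|\le C/K$, and $\operatorname{osc}_kr_i\le C/K^2$ for $k\ne i$. A change in the status of one queue changes $r_i$ by at most $C/K^2$ in norm.

For $g=\sum_j\beta_jr_j$ and for $g=(S-\bar S)^2$, we may therefore take $\sigma=C\varepsilon$, and the change per slot is at most $C\varepsilon^2(\Gamma+\varepsilon N)$. For $g=r_1$ we may take $\sigma=C\varepsilon^2$, and the change is at most $C\varepsilon^4\Gamma$. The claims follow from (A.8) and the bound $\operatorname{Var}S\le C\varepsilon^2$ under $\omega^{\otimes K}$. ∎

In particular, suppose that $h=O(\varepsilon^4)$ and $\langle X^2\rangle=O(1)$. Then $\mathcal E=O(\varepsilon^3)$, and (A.1) gives
$$\langle\lambda-r_1\rangle=-\frac{\varepsilon^3}{e}(\langle X\rangle+o(1)),\qquad \langle\lambda+r_1\rangle=\frac{\varepsilon^2}e(2+o(1)),\qquad \Big\langle\Big|\Sigma-\frac ve\Big|\Big\rangle\to0. \tag{A.9}$$

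## Appendix B. Lower bound on the overflow probability

We prove that $\limsup\sqrt K\,\overline\theta\le t^*(c,b)$.

Fix $t>0$ and $a\ge0$, and put $\theta=t\varepsilon$ and $\eta=a\varepsilon^2$. Obtain $\mathbb Q$ by multiplying the law of each slot by $e^{\theta Y+\eta\Delta-\Lambda(\theta,\eta)}$. The channels keep their law. The conditional means of $Y$ and $\Delta$ become
$$\partial_\theta\Lambda=\lambda-r_1+\theta(\lambda+r_1)+O(\varepsilon^4),\qquad \partial_\eta\Lambda=d\lambda-S+\eta\Sigma+O(\varepsilon^3). \tag{B.1}$$
The conditional relative entropy of a slot is
$$\theta\partial_\theta\Lambda+\eta\partial_\eta\Lambda-\Lambda=\tfrac12\theta^2(\lambda+r_1)+\tfrac12\eta^2\Sigma+O(\varepsilon^5)=O(\varepsilon^4). \tag{B.2}$$

In both cases below, the running averages of $Y$ and of the log likelihood ratio converge $\mathbb Q$-almost surely to constants $\nu>0$ and $h$. This implies
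$$\overline\theta\le h/\nu. \tag{B.3}$$
To see this, start queue 1 high enough that it never empties with $\mathbb Q$-probability at least $1/2$. On that event the saturated and true dynamics agree. Changing measure, for every $\zeta>0$ and all large $k$, the true system satisfies
$$P\big(Q_1(k)\ge(\nu-\zeta)k\big)\ge\tfrac14e^{-(h+\zeta)k}.$$
The starting state has positive stationary probability, and (B.3) follows.

**Case 1: $x=0$.** Take $va>m(0)$ and $t=a\sqrt{v/2}$. Run the tilted dynamics with every user treated as active. The increments are then driven by the finite chain $J$, and the stationary averages satisfy (A.9) with $X=0$.

By (A.2) and (B.1), the mean of $\Delta$ is $e^{-1}\varepsilon^2(va-m(0)+o(1))>0$. By symmetry, each of the $d$ queues has positive drift. Also,
$$\nu=e^{-1}\varepsilon^3(2t+o(1)),\qquad h=e^{-1}\varepsilon^4(t^2+va^2/2+o(1)).$$
If all queues start high enough, they all stay above any prescribed level with probability at least $1/2$. Thus (B.3) applies and gives $\overline\theta\le\varepsilon(t+o(1))$. Letting $a\downarrow m(0)/v$ gives $\limsup\sqrt K\,\overline\theta\le T_b(0)$. This also proves Theorem 1 when $b^2=2c$.

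**Case 2: $b^2<2c$ and $2b^+<x<L$.** Take $va=m(x)<m(0)$ and $t=T_b(x)$.

We first check that the tilted chain $(q,J)$ is positive recurrent. Put $o_i=p(J_i)/(1-p(J_i))$. An active user $j\ge2$ succeeds under $\mathbb Q$ with probability $e^{-\eta}o_j/Z$. Here $Z$ is the sum of $\prod_{i\in I}o_i$ over all subsets $I$ of the active users, with the singleton $\{1\}$ weighted by $e^{-\theta}$ and the other singletons by $e^{-\eta}$.

Since $Z$ increases with the active set, this probability is smallest when everyone is active. In that situation each of the $d$ queues has negative mean drift, by the computation in Case 1. Each is therefore dominated by a stable queue, and the irreducible chain is positive recurrent.

Start it in stationarity, so that $\langle\Delta\rangle=0$. By (B.1) and Lemma 1,
$$0=\langle d\lambda-\bar S\rangle+\eta\langle\Sigma\rangle+O(\mathcal E).$$
Together with (A.3), this gives $\langle X^2\rangle=O(1)$, so (A.9) holds. Now (A.2) gives
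$$\tfrac12\langle(X-b)^2\rangle\le c-va+o(1)=\tfrac12(x-b)^2+o(1).$$
Since $x>b$, Jensen's inequality yields $\langle X\rangle\le x+o(1)$. Therefore
$$\nu\ge e^{-1}\varepsilon^3(2t-x-o(1))>0,\qquad h=e^{-1}\varepsilon^4(t^2+va^2/2+o(1)).$$
By the choice of $t$, we have $t^2+va^2/2=t(2t-x)$. So (B.3) gives $\overline\theta\le\varepsilon(T_b(x)+o(1))$.

By Remark 1, the two cases cover a minimizer of $T_b$. ∎

## Appendix C. Upper bound on the overflow probability

Assume that $b^2<2c$, and fix $0<t<t^*(c,b)$. Define
$$a(x)=\min\{m(0),m(x)^+\}/v,\qquad \theta=t\varepsilon,\qquad \eta=a(0)\varepsilon^2 .$$
The function $a$ is Lipschitz and nonincreasing, and it vanishes on $[L,\infty]$. For large $K$ we have $\theta>\eta>0$.

**Proposition 1.** *For all large $K$ and every initial state of the system with user 1 saturated,*
$$E\exp\sum_{\text{first }n\text{ slots}}(\theta Y+\eta\Delta)\le e^{-1}.$$

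We first deduce the theorem. In the true system, let $|Q|$ be the total backlog, and put
$$V_i=e^{\theta Q_i+\eta(|Q|-Q_i)},\qquad V=\sum_{i=1}^KV_i.$$
If $Q_i\ge n$, user $i$ is active for the next $n$ slots, so $P^nV_i\le V_i/e$. Otherwise $P^nV_i\le C_Ke^{\eta|Q|}$, where $C_K$ may depend on $K$.

Since $V\ge e^{\eta|Q|+(\theta-\eta)|Q|/K}$, it follows that $P^nV\le V/2+C_K'$. Iteration and Fatou's lemma show that $V$ has finite stationary mean. Hence $\underline\theta\ge t\varepsilon$, which completes the proof of Theorem 1.

Suppose that Proposition 1 fails along a sequence of values of $K$. For each of them choose a violating initial state, and let $\mathbb Q$ have density proportional to the exponential in the proposition. The equality case of the entropy inequality gives
$$\langle\theta Y+\eta\Delta\rangle-h\ge-1/n. \tag{C.1}$$
We derive a contradiction in four steps.

### C.1 A first entropy bound

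Apply (A.5) to $2(\theta Y+\eta\Delta)$ and use (C.1). This gives
$$h\le\langle\Lambda(2\theta,2\eta)\rangle+2/n.$$
By (A.4), $h=O(\varepsilon^2)$, so Lemma 1 applies with $\mathcal E=O(\varepsilon^2)$. Put $M=\varepsilon+\langle\delta^3\rangle^{1/3}$. Using Lemma 1, (A.3) and $\bar r_1>\lambda$ in the same inequality, we obtain
$$h\le C\varepsilon^2M^2,\qquad\text{and hence}\qquad \mathcal E\le C\varepsilon^2M. \tag{C.2}$$

### C.2 Local equilibrium

Let $R=\lceil K^{7/8}\rceil$, and define
$$w(k)=\min\{1,(k/R-1)^+\},\qquad f(k)=\sum_{0\le i<k}(1-w(i)),\qquad z(q)=\frac\varepsilon d\sum_jf(q_j).$$
Then $f(k)=k$ for $k\le R$, $f\le2R$, and $w(k)\le\mathbf 1\{k>R\}\le f(k)/R$. Thus $z$ is a scaled, truncated mean backlog. Put
$$\tilde X=(e^\delta-1)/\varepsilon,\qquad U=\min(1/z,L)-\min(\tilde X,L).$$

**Lemma 2.** *We have $\langle X^3\rangle=O(1)$, $h=O(\varepsilon^4)$ and $\langle U^2\rangle\to0$.*

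*Proof.* Set $\gamma(q)=\varepsilon U/(20R)$ and $G_j(q)=\delta(q)+\gamma(q)f(q_j)$. Note that $|\gamma|f\le C\varepsilon$. Conditionally on the channel path, we define a process that runs backward in time.

*Undoing the arrivals.* From each nonempty queue $j$ of $q'$, remove an independent Poisson number of packets with mean $\lambda e^{G_j(q')}$. Kill the process if a queue becomes negative. The log ratio of the backward to the forward transition probability is
$$I_A=\sum_jA_jG_j(q')+d\lambda-\lambda\sum_{j:q'_j>0}e^{G_j(q')}.$$

*Undoing the departure.* From $q^-$, stay put with weight $1-S$, or add a packet to queue $j$ with weight $e^{-\delta}r_j$, and normalize. Here all quantities are evaluated at $(q^-,J)$. Since $r_j$ does not depend on $q_j$, the log ratio is
$$I_D=-\delta\sum_jD_j-\log(1-S+e^{-\delta}W)\ \ge\ -\delta\sum_jD_j+S-e^{-\delta}W .$$

Start the backward process from the law $\alpha(q)\propto\exp(-\|q-q(0)\|_1/n)$, whose normalizing constant is at most $(3n)^d$. Backward path probabilities sum to at most one, so
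$$E^{\mathbb P}\Big[\alpha(q(n))\exp\sum(I_A+I_D)\Big]\le1.$$
The entropy inequality now gives
$$\langle I_A+I_D\rangle\le h+\frac{d\log(3n)+\langle N\rangle}n\le C\varepsilon M^2. \tag{C.3}$$
We bound the two terms on the left from below.

*The departure term.* In the lower bound for $I_D$, replacing $q^-$ by $q$ costs $O(\varepsilon^2\langle\Gamma\rangle)=O(\mathcal E)$. Replacing $\delta\sum_jD_j$ by $\delta S$ costs $O(\varepsilon M^2)$, by (C.2) and (A.7) with $\kappa=\varepsilon$. Lemma 1 and (A.1) then give
$$\langle I_D\rangle\ge\langle-\delta\bar S-d\bar r_1e^{-\delta}\phi\rangle-C\varepsilon M^2. \tag{C.4}$$

*The arrival term.* Let $\mathbf e_j$ be the $j$th unit vector. By the Poisson identity,
$$\xi=\sum_jA_jG_j(q')-\lambda\sum_jG_j(q'+\mathbf e_j)$$
has mean zero given $q^-$. Also $|\xi|\le C(\delta+\varepsilon)N$. So (A.7) with $\kappa=\varepsilon$ gives $\langle\xi\rangle=O(\varepsilon M^2)$. The difference $I_A-\xi$ is a bounded function of $q'$, so in its time average we may replace $q'$ by $q$ at cost $O(1/n)$.

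Adding a packet to queue $j$ changes $z$ by at most $\varepsilon/d$. It changes $\tilde X$ only if $q_j=0$, in which case the change is $O(\varepsilon)$ and $f(q_j+1)=1$. Hence
$$|\gamma(q+\mathbf e_j)-\gamma(q)|\,f(q_j+1)=O(\varepsilon^3).$$
Using $f(k+1)=f(k)+1-w(k)$, we get
$$\frac1d\sum_jG_j(q+\mathbf e_j)\ge\delta-\frac\delta d+\gamma\Big(\frac z\varepsilon+1\Big)-\frac{|\gamma|z}{\varepsilon R}-C\varepsilon^3 .$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we also have
$$\frac1d\sum_{j:q_j>0}e^{G_j(q)}\le e^\delta\Big(1-\delta+\frac{\gamma z}\varepsilon+\frac{2R\gamma^2z}\varepsilon\Big).$$
Combining these estimates,
$$\langle I_A\rangle\ge d\lambda\langle\delta+\phi+\Xi\rangle-C\varepsilon M^2, \tag{C.5}$$
where
$$\Xi=\frac\varepsilon{20R}\Big(U(1-\tilde Xz)-\frac{|U|z}{\varepsilon R}-\frac e{10}U^2z\Big).$$

We claim that $U(1-\tilde Xz)\ge\max(z,1/L)\,U^2$. If $z\ge1/L$, this follows from $U\,(1/z-\tilde X)\ge U^2$. If $z<1/L$ and $U\ne0$, then $U=L-\tilde X>0$ and $1-\tilde Xz\ge U/L$. This proves the claim.

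Moreover, $|U|/(\varepsilon R)\le U^2/4+(\varepsilon R)^{-2}$ and $z\le2\varepsilon R$. Therefore
$$\Xi\ge\frac{\varepsilon U^2}{80RL}-\frac1{10R^2},\qquad\text{with }R^{-2}\le\varepsilon^3 .$$

*Conclusion.* Add (C.4) and (C.5). Apart from $d\lambda\Xi$, the quantity being averaged is
$$\delta(d\lambda-\bar S)+d\phi\,(\lambda-\bar r_1e^{-\delta}).$$
The first term is at least $\delta^3/10-C\varepsilon^2\delta$, by (A.3). The second is $O(\varepsilon\delta^2)$, by (A.1). So (C.3) yields
$$\langle\delta^3\rangle+\frac\varepsilon R\langle U^2\rangle\le C\varepsilon M^2 .$$
This forces $M=O(\varepsilon)$. Then $h=O(\varepsilon^4)$ by (C.2), and $\langle U^2\rangle=O(R/K)\to0$. ∎

### C.3 A weighted flow balance

Let $\psi(z)=a(0)-a(1/z)$. This function is Lipschitz, and $0\le\psi(z)\le C/(1+z)$.

**Lemma 3.** $\langle\psi(z)\Delta\rangle\le o(\varepsilon^2)$.

*Proof.* Let $\Delta_f$ be the change of $\sum_jf(q_j)$ in the slot. Then $|\Delta_f|\le N$ and $z'-z=\varepsilon\Delta_f/d$. If $\Psi$ is a primitive of $\psi$, then
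$$\Big|\psi\Delta_f-\frac d\varepsilon\big(\Psi(z')-\Psi(z)\big)\Big|\le C\min\{N,\varepsilon^3N^2\}.$$
By (A.6), the right side has average $O(\varepsilon^3)$. The $\Psi$ terms telescope and contribute $O(dR/n)$. Hence $\langle\psi\Delta_f\rangle=O(\varepsilon^3)$.

Since $w$ is nondecreasing, $\psi\,(\Delta-\Delta_f)\le\xi_1+\xi_2+\xi_3$, where
$$\begin{aligned}
\xi_1&=\psi\sum_jA_j\big(w(q_j+A_j)-w(q_j-1)\big),\\
\xi_2&=\psi\sum_jw(q_j-1)(A_j-\lambda-D_j+r_j),\\
\xi_3&=\psi\sum_jw(q_j-1)(\lambda-r_j).
\end{aligned}$$

For $\xi_1$, we have $0\le\xi_1\le CN$ and
$$w(q_j+A_j)-w(q_j-1)\le\frac{A_j+1}R\,\mathbf 1\{q_j+A_j>R\}\le\frac{(A_j+1)(f(q_j)+A_j)}{R^2}.$$
Thus $E_*[\xi_1e^{\xi_1}]\le C\psi\,(1+z/\varepsilon)/R^2=O(K^{-5/4})$. By (A.6), $\langle\xi_1\rangle=o(\varepsilon^2)$.

The variable $\xi_2$ has conditional mean zero and involves only queues longer than $R$. These form a fraction at most $z/(\varepsilon R)$ of the queues, so
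$$E_*[\xi_2^2e^{|\xi_2|}]\le C\psi^2z/(\varepsilon R)=O(K^{-3/8}).$$
By (A.7) with $\kappa=K^{-7/8}$, $\langle\xi_2\rangle=O(K^{-9/8})=o(\varepsilon^2)$.

Finally, Lemma 1 applies with $\beta_j=\psi\,w(q_j-1)$, because $\psi$ changes by $O(\varepsilon^3N)$ per slot and $w$ is $1/R$-Lipschitz. Since $\bar r_j\ge\mu>\lambda$ for nonempty queues, $\langle\xi_3\rangle\le O(\varepsilon^3)$. ∎

### C.4 Proof of Proposition 1

We have $\eta=\varepsilon^2a(1/z)+\varepsilon^2\psi(z)$. By (C.1), Lemma 3 and (A.5),
$$-o(\varepsilon^4)\le\langle\theta Y+\varepsilon^2a(1/z)\Delta\rangle-h\le\big\langle\Lambda\big(\theta,\varepsilon^2a(1/z)\big)\big\rangle .$$
Expand the right side by (A.4). Then use (A.9), Lemma 1 with $\beta_j=a(1/z)\mathbf 1\{q_j>0\}$, and (A.2). Since $\langle\delta^3\rangle=O(\varepsilon^3)$, dividing by $\varepsilon^4/e$ gives
$$-o(1)\le\Big\langle t^2-tX-a(1/z)\,m(X)+\frac v2a(1/z)^2\Big\rangle .$$

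Now $|a(1/z)-a(X)|\le C(|U|+\varepsilon)$ and $|U|\le L$. By Lemma 2 and Hölder's inequality, we may replace $a(1/z)$ by $a(X)$. Thus
$$-o(1)\le\langle F(X)\rangle,\qquad F(x)=t^2-tx-a(x)m(x)+\frac v2a(x)^2 . \tag{C.6}$$

On $\{0\}\cup[2b^+,L]$ we have $a=m/v$, so
$$F(x)=t^2-tx-\frac{m(x)^2}{2v}<0,$$
because $0<t<T_b(x)$. On $[0,2b^+]$ we have $a(x)=a(0)$ and $m(x)\ge m(0)$, so $F(x)\le F(0)$. For $x\ge L$ we have $a(x)=0$, so $F(x)\le F(L)$.

Hence $\sup F$ is a negative constant that does not depend on $K$. This contradicts (C.6), and proves Proposition 1 and Theorem 1. ∎

## Bibliography

[1] O. Shmuel, A. Cohen and O. Gurewitz. Capacity and performance analysis for multi-user system under distributed opportunistic scheduling in a time dependent channel. arXiv:1507.03255, 2015.

[2] O. Shmuel, A. Cohen and O. Gurewitz. Distributed scheduling in time dependent environments: algorithms and analysis. arXiv:1709.04361, 2017.

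[3] X. Qin and R. Berry. Exploiting multiuser diversity for medium access control in wireless networks. *Proc. IEEE INFOCOM*, 2003.

[4] M. Sidi and A. Segall. Two interfering queues in packet-radio networks. *IEEE Trans. Commun.*, 31, 1983.

[5] A. Ephremides and R.-Z. Zhu. Delay analysis of interacting queues with an approximate model. *IEEE Trans. Commun.*, 35, 1987.

[6] C. Bordenave, D. McDonald and A. Proutiere. Asymptotic stability region of slotted-Aloha. arXiv:0809.5023, 2008.

[7] J. Cho, J.-Y. Le Boudec and Y. Jiang. On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol. arXiv:1106.6328, 2011.

[8] F. Cecchi, S. C. Borst, J. S. H. van Leeuwaarden and P. A. Whiting. Mean-field limits for large-scale random-access networks. arXiv:1611.09723, 2016.

[9] R. D. Foley and D. R. McDonald. Large deviations of a modified Jackson network: stability and rough asymptotics. *Ann. Appl. Probab.*, 15:519–541, 2005.

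[10] S. Shakkottai. Effective capacity and QoS for wireless scheduling. *IEEE Trans. Automat. Control*, 53, 2008.

[11] C. Zhao and X. Lin. On the queue-overflow probabilities of distributed scheduling algorithms. *Proc. IEEE CDC*, 2009.

[12] M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.*, 118, 1988.

[13] C. Kipnis, S. Olla and S. R. S. Varadhan. Hydrodynamics and large deviation for simple exclusion processes. *Comm. Pure Appl. Math.*, 42, 1989.

[14] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
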